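# Estimation of the maximum entropy with given marginals and its applications in testing for higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(f)$ be the largest entropy of a density on $[0,1]^m$ that shares a prescribed family of marginals with an unknown density $f$. The gap between $M(f)$ and the entropy of $f$ measures the dependence that these marginals leave unexplained. We give an estimator of $M(f)$ that is strongly consistent whenever $f$ has finite entropy. On Hölder balls of sufficiently large radius, uniformly consistent estimation is possible if and only if the family is decomposable. For any other family the minimax risk is at least $\frac12\ln2$, whatever the sample size $N$ and the smoothness $\beta$. If instead the logarithm of the maximizing density lies in a Hölder ball, the minimax rate is $N^{-4\beta/(4\beta+s)}+N^{-1/2}$, where $s$ is the dimension of the largest marginal. For the family of all pairs it suffices that $\ln f$ lie in a Hölder ball. Under this last condition, and for any family of proper marginals, the smallest detectable gap has order $N^{-4\beta/(4\beta+m)}$.

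*Keywords:* Entropy; Maximum entropy principle; Given marginals; Connected information; Minimax rate; Testing interaction

## 1. Introduction

Let $X_1,\dots,X_N$ be independent observations with density $f$ on $\Omega=[0,1]^m$, and let $H(f)=-\int f\ln f$. Given a family $\Delta$ of sets of coordinates, denote by $\mathcal F(f)$ the class of densities that have the same marginal as $f$ on every $A\in\Delta$. This paper is about the estimation of

$$M(f)=\sup_{q\in\mathcal F(f)}H(q)\qquad\text{and}\qquad I(f)=M(f)-H(f).\tag{1}$$

When $M(f)>-\infty$, the supremum is attained at a unique density $f^*$ [1, Theorem 2.1].

If $\Delta$ consists of single coordinates, $I$ is the mutual information. If it is generated by $\{1,3\}$ and $\{2,3\}$, $I$ is the conditional mutual information. If it consists of the three pairs of a trivariate vector, $I=0$ is Bartlett's hypothesis of no three-factor interaction [2]. The formulation through maximum entropy is due to Good [3]. Following Amari [4] and Schneidman *et al.* [5], differences of such maximum entropies, called connected informations, are standard measures of higher-order dependence.

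The estimation of $H$ is well understood. Nearest neighbour estimators are treated in [6–9], and minimax rates and efficiency in [10–13]. Much less is known about $M$, which in general has no closed form. Nemenman [14] identifies its estimation as the bottleneck in detecting interactions, and Martin *et al.* [15] avoid it by constraining entropies in place of marginals. Stone [16] estimates $\ln f^*$, assumed to have smoothness $\beta$, with squared error of order $N^{-2\beta/(2\beta+s)}$, where $s$ is the dimension of the largest marginal.

Our starting point is the paper of Goria, Leonenko, Mergel and Novi Inverardi [7]. Extending an idea of Vasicek [17], they test whether a density maximizes entropy in a class by comparing estimates of the maximum and of the actual entropy. They do this for moment constraints and, through Kullback's work on densities with given marginals [18], for independence. In all their cases the maximum is explicit.

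We ask how far this method extends to arbitrary marginal constraints. It works pointwise for every density of finite entropy. It works uniformly over large balls of smooth densities exactly when $\Delta$ is decomposable. When $\ln f^*$ is smooth, $M$ can be estimated as accurately as the entropy of a single $s$-dimensional marginal. We know of no earlier minimax result for $M$ when $\Delta$ is not decomposable.

## 2. Estimation of the maximum entropy

We assume that $\Delta$ contains all singletons and is closed under taking subsets, and put $s=\max_{A\in\Delta}|A|$. For an integrable $v$, let $v_A$ be its integral over the coordinates outside $A$. Let $V$ be the space of sums $\sum_{A\in\Delta}\varphi^A(x_A)$ of continuous functions. A continuous positive density $f$ satisfies $I(f)=0$ if and only if $\ln f\in V$ (Lemma 1).

The family $\Delta$ is *decomposable* if its maximal sets can be ordered $A_1,A_2,\dots$ so that each $S_i=A_i\cap(A_1\cup\dots\cup A_{i-1})$, $i\ge2$, lies in one of the earlier sets. The family of all pairs is not decomposable when $m\ge3$.

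Write $\beta=\nu+\alpha$, with $\nu\ge0$ an integer and $0<\alpha\le1$. The Hölder norm of a function of one variable is the sum of the supremum norms of its derivatives of orders $0,\dots,\nu$ and the $\alpha$-Hölder constant of the last. For a function on $\Omega$, let $\|\cdot\|_\beta$ be the supremum of this norm over all segments parallel to the axes. For $L>0$ we consider three classes of densities:

$$\mathcal K_1=\{f:\|f\|_\beta\le L\},\quad \mathcal K_2=\{f:\|\ln f\|_\beta\le L\},\quad \mathcal K_3=\{f:\|\ln f^*\|_\beta\le L\}.$$

Membership in $\mathcal K_3$ restricts only the prescribed marginals of $f$. Put

$$R_N(\mathcal K)=\inf_{\hat M}\sup_{f\in\mathcal K}E|\hat M-M(f)|,\quad r_N(a)=N^{-\frac{4\beta}{4\beta+a}},\quad \delta_N(a)=\Big(\frac{\ln N}{N}\Big)^{\frac{\beta}{2\beta+a}}.$$

Throughout, $N\ge8$. The positive constants $c,C$ depend only on $m,\beta,L$ unless otherwise indicated.

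Let $h_N$ be the histogram density on cubes of side $1/\ell_N$, and define

$$M_N=M\big((1-\lambda_N)h_N+\lambda_N\big),\qquad 0<\lambda_N<1.\tag{2}$$

This is the value of a finite concave program whose data are the marginal histograms.

**THEOREM 1** *Suppose that $\ell_N\to\infty$, $\lambda_N\to0$ and $\ell_N^s\sqrt{\ln N/N}=o(\lambda_N)$. Then $M_N\to M(f)$ almost surely, for every $\Delta$ and every density $f$ with $H(f)>-\infty$.*

**THEOREM 2** (a) *If $\Delta$ is decomposable, then $R_N(\mathcal K_1)\le C\delta_N(s)\ln N$.*

(b) *If $\Delta$ is not decomposable, there are a $C^\infty$ density $f$ and strictly positive $C^\infty$ densities $g_n$ such that*

$$I(f)\ge\ln2,\qquad I(g_n)=0,\qquad g_n\to f\ \text{uniformly with all derivatives}.$$

*Consequently, for every $\beta>0$ and every $L>\|f\|_\beta$, we have $R_N(\mathcal K_1)\ge\frac12\ln2$ for all $N$.*

**THEOREM 3** *For every $\Delta$ and all $\beta,L>0$,*

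$$c\,\big(r_N(s)+N^{-1/2}\big)\le R_N(\mathcal K_3)\le C\,\big(r_N(s)+N^{-1/2}\big).\tag{3}$$

*More precisely, the estimator $\hat M_N$ constructed in section 4.3 satisfies*

$$\sup_{f\in\mathcal K_3}E\Big|\hat M_N+\frac1N\sum_{i=1}^N\ln f^*(X_i)\Big|\le C\big(r_N(s)+N^{-1/2}\delta_N(s)\big).\tag{4}$$

*In particular, if $f\in\mathcal K_3$ and $\beta>s/4$, then $\sqrt N(\hat M_N-M(f))$ converges in law to $\mathcal N(0,\operatorname{Var}\ln f^*(X_1))$.*

**THEOREM 4** *Let $m\ge2$, and let $\Delta$ consist of all sets with at most two elements. If $f\in\mathcal K_2$, then $\|\ln f^*\|_\beta\le C$. Hence, in every fixed dimension $m$, the risk $R_N(\mathcal K_2)$ has exact order $N^{-2\beta/(2\beta+1)}+N^{-1/2}$.*

The proofs are in section 4. For pairwise marginals with $m\ge3$, Theorems 2 and 4 give a sharp contrast. Bounds on any number of derivatives of $f$ need not allow uniform consistency, while a Hölder bound of order $1/2$ on $\ln f$ gives the parametric rate.

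Theorem 2 is a statistical counterpart of Vorob'ev's theorem [19], in which decomposability decides whether consistent marginals always have a joint law. Its example encodes a linear system in a three-way table, a device due to De Loera and Onn [20]. We apply it to an infinite system whose nonzero solutions decay geometrically and disappear under every truncation.

The estimator of Theorem 3 corrects a pilot estimate by a third-order expansion, as was done for integral functionals in [12]; see also [10, 11, 21]. Since $M$ is defined implicitly, the expansion involves the inverse of a non-local operator, which Lemma 4 controls in the supremum norm. The parametric rate is reached at $\beta=s/4$, whereas an error bound of Stone's order requires $\beta\ge s/2$. The use of the inverse function theorem in Theorem 4 follows Carlier and Laborde [22], who treat marginals that do not overlap.

## 3. Entropy-based tests of interaction

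We now test $H_0$: $I(f)=0$. For data in $R^m$, each coordinate can first be mapped smoothly and monotonically onto $(0,1)$. This preserves any factorization of the density over the sets of $\Delta$.

### 3.1 *A nearest neighbour test*

Let $\rho_{i,k}$ be the distance from $X_i$ to its $k$th nearest neighbour, and let $\omega_m$ be the volume of the unit ball. The entropy estimator of [7] is

$$H_{k,N}=\frac1N\sum_{i=1}^N\ln\{(N-1)\omega_m\rho_{i,k}^m\}-\frac{\Gamma'(k)}{\Gamma(k)}.$$

Devroye and Györfi [9] proved that $H_{1,N}\to H(f)$ almost surely for every compactly supported density of finite entropy. Under the conditions of Theorem 1 we therefore have

$$\zeta_N=M_N-H_{1,N}\longrightarrow I(f)\quad\text{almost surely}.$$

The limit is zero under $H_0$ and positive otherwise, which is consistency in the sense of [7]. Other values of $k$ can be used wherever $H_{k,N}$ is consistent.

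If $\Delta$ is not decomposable, Theorem 2 limits what any calibration can achieve. A test of level $\gamma$ at all the $g_n$ has power at most $\gamma$ at $f$, for every $N$. Shah and Peters [23] proved an impossibility theorem for conditional independence, using null densities with no common smoothness bound. Here the null densities converge in $C^\infty$.

### 3.2 *The smallest detectable interaction*

**THEOREM 5** *Let $s<m$ and $0<\gamma<1/2$. There are constants $c,C$, which also depend on $\gamma$, such that the following holds. Some test of*

$$H_0:\ f\in\mathcal K_2,\ I(f)=0\qquad\text{against}\qquad H_1:\ f\in\mathcal K_2,\ I(f)\ge C\,r_N(m)$$

*has both error probabilities at most $\gamma$. If $C$ is replaced by $c$, no such test exists.*

This is Ingster's rate for a simple hypothesis [24]. So the unknown lower-order interactions do not affect the rate, even when $s>m/2$ and their squared estimation error exceeds $r_N(m)$. Minimax tests of independence and conditional independence, over other classes, are given in [25, 26].

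*Remark 1* When $\Delta$ contains every set, $M=H$, so Theorem 3 also supplies an entropy estimator $\hat H_N$. For pairwise marginals, $f\in\mathcal K_2$ and $\beta>m/4$, (4) and Theorem 4 then show that $\sqrt N(\hat M_N-\hat H_N-I(f))$ is asymptotically centred normal, with variance $\operatorname{Var}\ln(f/f^*)(X_1)$.

*Remark 2* The procedures in Theorems 3 and 5 use $\beta$ and $L$, and are not designed for fast computation. We do not know whether the regularity statement of Theorem 4 holds for every $\Delta$.

## 4. Proofs

We begin with some standard facts. The operators $D_Bv=\sum_{S\subset B}(-1)^{|B\setminus S|}v_S$ are the mutually orthogonal projections of the analysis of variance. Put $P=\sum_{B\in\Delta}D_B$ and $P^\perp=1-P$. Then $V$ is the range of $P$ in $C(\Omega)$, and is closed. We have $Pv=0$ if and only if $v_A=0$ for all $A\in\Delta$, and $\|Pv\|_\infty\le C\max_{A\in\Delta}\|v_A\|_\infty$. Also, $P$ is bounded in the norm $\|\cdot\|_\beta$.

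Let $\mathcal S_\ell$ consist of the functions that are polynomials of degree at most $\nu$ in each variable on each grid cube of side $1/\ell$. The orthogonal projection $\Pi_\ell$ onto $\mathcal S_\ell$ is a product of one-dimensional projections that preserve constants. It therefore commutes with $P$. Treating one variable at a time gives

$$\|\Pi_\ell v\|_\infty\le C\|v\|_\infty,\qquad \|v-\Pi_\ell v\|_\infty\le C\ell^{-\beta}\|v\|_\beta.\tag{5}$$

We also use the product inequality [27, Appendix A]

$$\|vw\|_\beta\le C\big(\|v\|_\infty\|w\|_\beta+\|v\|_\beta\|w\|_\infty\big),\tag{6}$$

and the elementary bound $\delta_N(a)^4\le Cr_N(a)$.

**LEMMA 1** *Let $f$ be a continuous positive density and $v=P^\perp\ln f$. Then $I(f)\le\int f(e^{-v}-1+v)$, and $I(f)=0$ if and only if $v=0$.*

*Proof* Put $u=P\ln f$. For $q\in\mathcal F(f)$, Gibbs' inequality gives $H(q)\le-\int qu+\int e^u-1$, and $\int qu=\int fu$. This proves the bound. Conversely, $f-tv\in\mathcal F(f)$ for small $|t|$, and the derivative of $H(f-tv)$ at zero is $\|v\|_2^2$. ∎

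It follows that if $u\in V$ and $e^u\in\mathcal F(f)$, then $f^*=e^u$ and $M(f)=-\int uf$. It also follows that $\ln f^*\in V$ for $f\in\mathcal K_3$. The next two lemmas are classical; for the second see [10, 24].

**LEMMA 2** *Let $|A|=a\ge1$ and $\|f_A\|_\beta\le C$. There is an estimator $\tilde f_A$, based on $n=\lfloor N/4\rfloor$ observations, with $E\|\tilde f_A-f_A\|_\infty^4\le C\delta_N(a)^4$.*

*Proof* Estimate the coefficients of $\Pi_\ell f_A$ by sample means, with $\ell$ of order $(N/\ln N)^{1/(2\beta+a)}$. The bias is $O(\delta_N(a))$ by (5). By Bernstein's inequality, the supremum of the random error exceeds $x$ with probability at most $C\ell^a\exp\{-cn\ell^{-a}x^2/(1+x)\}$. Integrate this bound. ∎

**LEMMA 3** *Let $|A|=a\ge1$ and let $\varepsilon>0$ be small enough. There is a finite family of densities $f_\sigma\in\mathcal K_2$, depending only on $x_A$, such that:*

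(i) *their marginals on sets not containing $A$ are uniform;*

(ii) $H(f_\sigma)\le-c\varepsilon^2r_N(a)$;

(iii) *the average of the laws of the sample under the $f_\sigma$ is within total variation distance $\varepsilon^2$ of its law under the uniform density.*

*Proof* Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $\ell=\lceil N^{2/(4\beta+a)}\rceil$ and

$$f_\sigma(x)=1+\varepsilon\ell^{-\beta}\sum_{j\in\{0,\dots,\ell-1\}^A}\sigma_j\prod_{i\in A}\psi(\ell x_i-j_i),\qquad\sigma_j=\pm1.$$

Then $\|f_\sigma-1\|_\beta\le C\varepsilon$, so $f_\sigma\in\mathcal K_2$. Property (i) is clear, and (ii) follows from Pinsker's inequality. The second moment of the averaged likelihood is the mean of $(\int f_\sigma f_{\sigma'})^N$ over independent signs. It is at most $\exp(N^2\varepsilon^4\ell^{-4\beta-a}/2)\le e^{\varepsilon^4/2}$, which gives (iii). ∎

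The following lemma is the main tool for overlapping marginals.

**LEMMA 4** *Let $g$ be continuous with $\kappa^{-1}\le g\le\kappa$, and put $T_gv=P(gv)$. Then $T_g$ is invertible on $PL^2$, with inverse of norm at most $\kappa$. It is also invertible on $V$, and*

$$\|v\|_\infty\le C(\kappa,m)\|T_gv\|_\infty,\qquad v\in V.\tag{7}$$

*If $u,u'\in V$ and $a\in C(\Omega)$ are bounded in absolute value by $K$, then*

$$\|u-u'\|_\infty\le C(K,m)\|P(e^{a+u}-e^{a+u'})\|_\infty.\tag{8}$$

*Proof* On $PL^2$ the operator is self-adjoint, and $\int vT_gv=\int gv^2\ge\kappa^{-1}\|v\|_2^2$. This gives the first assertion.

For (7), let $\rho=T_gv$ and suppose $\|\rho\|_\infty\le1$. We show by induction on $|B|$ that

$$\sup (v^2)_B\le C(\kappa,m)\quad\text{for all }B\in\Delta.\tag{9}$$

Fix $B$ and $x_B$. Let integrals and the $L^2$ norm $\|\cdot\|$ refer to the remaining variables. Write $v=v'+v''$, where $v'$ is the sum of the $D_Av$ with $B\subset A\in\Delta$.

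The function $v''$ is a fixed linear combination of marginals $v_S$ with $S\not\supset B$, and vanishes if $B$ is empty. By Jensen's inequality, $\|v_S\|^2\le(v^2)_{S\cap B}$. Since $S\cap B$ is a proper subset of $B$, the induction hypothesis bounds $\|v''\|$.

Next, $(gv-\rho)_A=0$ for every $A\in\Delta$. When $A\supset B$, this makes $gv-\rho$ orthogonal to $D_Av$ even with $x_B$ fixed. Hence

$$\kappa^{-1}\|v\|^2\le\int gv^2=\int\rho v'+\int gvv''\le\|v\|+\|v''\|+\kappa\|v\|\,\|v''\|.$$

This bounds $\|v\|$ and proves (9). Since $v_B^2\le(v^2)_B$ and $v=Pv$, we obtain (7).

The same estimate holds for all the operators $T_{1-t+tg}$, $0\le t\le1$, and the first of them is the identity. By the method of continuity, $T_g$ maps $V$ onto $V$. Finally, (8) is (7) with $g=\int_0^1e^{a+u'+t(u-u')}\,dt$. ∎

### 4.1 *Proof of Theorem 1*

Write $\lambda=\lambda_N$ and $f_N=(1-\lambda)h_N+\lambda$, and let $\Pi$ denote averaging over the histogram cells. There are $O(N)$ marginal cells. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $N$,

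$$\max_{A\in\Delta}\|(h_N-\Pi f)_A\|_\infty\le\ell_N^s\sqrt{2\ln N/N}=o(\lambda).\tag{10}$$

So $q_N=1+\lambda^{-1}(1-\lambda)P(h_N-\Pi f)$ is eventually a density with values in $[0,2]$. The density $(1-\lambda)\Pi f^*+\lambda q_N$ has the same image under $P$ as $f_N$, and thus belongs to $\mathcal F(f_N)$. Since $H$ is concave and $M(f)\le0$,

$$M_N\ge(1-\lambda)H(\Pi f^*)+\lambda H(q_N)\ge M(f)-\lambda\ln2.$$

For the reverse inequality, (10) shows that the prescribed marginals of $f_N^*$ converge in $L^1$ to those of $f$. Take a subsequence along which $M_N$ tends to its upper limit and the measures $f_N^*\,dx$ converge weakly. Relative entropy is weakly lower semicontinuous. The limit therefore has a density $q\in\mathcal F(f)$, and $M(f)\ge H(q)\ge\limsup M_N$. ∎

### 4.2 *Proof of Theorem 2*

For decomposable $\Delta$ we have the classical formula

$$M(f)=\sum_{i\ge1}H(f_{A_i})-\sum_{i\ge2}H(f_{S_i}).$$

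Indeed, the chain rule gives this as an upper bound, and $\prod f_{A_i}/\prod f_{S_i}$ attains it. Insert the estimators of Lemma 2, truncated to $[0,L]$. On that interval, $|x\ln x-y\ln y|\le C(|x-y|+1/N)\ln N$. This proves (a). We prove (b) in five steps.

*Step 1: a linear system.* Let $\mathcal X=\{a_0\}\cup\{a_j,b_j,c_j:j\ge1\}$, and call the subscript of an element its *level*. Consider three partitions of $\mathcal X$ into blocks:

$$\begin{aligned}
\pi_1&:\ \{a_j,b_{j+1},c_{j+1}\}\ (j\ge0);\\
\pi_2&:\ \{a_j,b_j\}\ (j\ge1),\quad\{a_0,c_1,c_2,\dots\};\\
\pi_3&:\ \{a_j,c_j\}\ (j\ge1),\quad\{a_0,b_1,b_2,\dots\}.
\end{aligned}$$

Call a summable function on $\mathcal X$ *balanced* if its sum over every block is zero. The function given by $\phi(a_j)=2^{-j}$ and $\phi(b_j)=\phi(c_j)=-2^{-j}$ is balanced. Every balanced $t$ satisfies $t(b_j)=t(c_j)=-t(a_j)$ and $t(a_j)=2t(a_{j+1})$. Hence the only balanced function of finite support is zero.

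*Step 2: three-way tables.* Let $\mathcal Y$ be the set of all blocks, let $\mathcal Z=\mathbb Z/3\mathbb Z$, and let $y_i(x)$ be the block of $\pi_i$ containing $x$. Take a nonzero summable $\omega\ge0$ and a function $t$ with $|t|\le\omega$. Define a probability table $p[\omega,t]$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ by placing the masses

$$\omega(x)+t(x)\ \text{ at }(x,y_i(x),i),\qquad \omega(x)-t(x)\ \text{ at }(x,y_i(x),i+1),$$

and dividing by $6\sum\omega$. Before division, its two-way marginals are:

- $2\omega(x)$ at $(x,y)$ if $x\in y$, and zero otherwise;
- $2\omega(x)$ at every $(x,z)$;
- for $y\in\pi_i$, the values $\sum_y(\omega+t)$, $\sum_y(\omega-t)$ and $0$ at $(y,i)$, $(y,i+1)$ and $(y,i+2)$.

Any table with these marginals is carried by the same six cells for each $x$. By the $(x,y)$ marginal, its masses have the form $\omega(x)\pm t_i(x)$, and the $(x,z)$ marginal forces $t_1=t_2=t_3$. Thus the tables with these marginals are exactly the $p[\omega,t']$ with $t'-t$ balanced.

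Let $\phi_n$ equal $\phi$ at levels at most $n$ and zero elsewhere. Put

$$p=p[|\phi|,\phi],\qquad p'=p[|\phi|,-\phi],\qquad p_n=p[|\phi_n|,\phi_n].$$

Step 1 gives the following property.

(∗) *The tables $p$ and $p'$ have disjoint supports and equal prescribed marginals. Each $p_n$ is the only table with its prescribed marginals.*

*Step 3: general $\Delta$.* A family is decomposable if and only if it is the family of complete subsets of a chordal graph [28]. If $\Delta$ is not decomposable, there is therefore a set $W$ of $r$ coordinates of one of two kinds:

- $r\ge4$, and the maximal members of $\Delta$ inside $W$ are the edges of a cycle through $W$;
- $r\ge3$, and $\Delta$ contains every proper subset of $W$ but not $W$.

This reduction, and liftings like those below, are also used in [29]. Give each coordinate outside $W$ a single label.

In the first case, use the labels $(x,y,z,\dots,z)$ around the cycle. The marginals force the copies of $z$ to agree, so (∗) persists.

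In the second case, add $r-3$ independent fair signs as coordinates. Given the signs, use the table of Step 2 with $t$ multiplied by their product. A marginal that omits a sign does not depend on $t$. The marginals that omit $x$, $y$ or $z$ specify precisely the two-way marginals of each conditional table. So (∗) persists again.

*Step 4: smooth densities.* Give a block the least level of its elements, and give level zero to all labels outside $\mathcal X\cup\mathcal Y$. Each coordinate then has at most three labels of each level. We may thus assign its labels disjoint open intervals in $[0,1]$, of length $1/(5(j+1)^2)$ at level $j$.

Rescale a fixed $C^\infty$ density, compactly supported in $(0,1)$, to each of these intervals. Call the result $K_{i,e}$ for label $e$ of coordinate $i$. For a table $q$, put

$$F[q](x)=\sum_{e_1,\dots,e_m}q(e_1,\dots,e_m)\prod_{i=1}^mK_{i,e_i}(x_i).$$

In each of $p,p',p_n$, boundedly many nonzero cells have an $\mathcal X$-label of level $j$. Each has mass $O(2^{-j})$, and its other labels have level at most $j$. Their contribution to a derivative of order $k$ is $O(2^{-j}(j+1)^{2(m+k)})$. Hence $F[p]$ and $F[p']$ are $C^\infty$, and $F[p_n]\to F[p]$ in $C^\infty$.

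Replacing $\phi$ by $-\phi$ if necessary, assume $H(F[p])\le H(F[p'])$, and put $f=F[p]$. By (∗), $F[p']$ belongs to $\mathcal F(f)$ and is singular with respect to $f$. Therefore

$$M(f)\ge H\big(\tfrac12f+\tfrac12F[p']\big)\ge H(f)+\ln2.$$

*Step 5: positive null densities.* Fix $n$ and keep only the finitely many labels of level at most $n$. Mix $p_n$ with the uniform table, giving the latter weight $\varepsilon$. Let $p_{n,\varepsilon}$ maximize entropy among tables with the prescribed marginals of this mixture.

A positive table is feasible and $-x\ln x$ has infinite slope at zero, so $p_{n,\varepsilon}$ is positive. By Lagrange's rule, its logarithm is a sum of functions of the labels in the sets $A\in\Delta$. By compactness and (∗), $p_{n,\varepsilon}\to p_n$ as $\varepsilon\to0$.

In each coordinate, the retained $K_{i,e}$ have disjoint compact supports. We can thus write

$$F[p_{n,\varepsilon}](x)=e^{u(x)}\prod_{i=1}^m\sum_eK_{i,e}(x_i)$$

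with a $C^\infty$ function $u\in V$. Add a small positive constant to each factor of the product and normalize. The result is a positive $C^\infty$ density whose logarithm lies in $V$. A diagonal choice gives such densities $g_n\to f$ in $C^\infty$, and $I(g_n)=0$ by Lemma 1.

Finally, $M(g_n)=H(g_n)\to H(f)\le M(f)-\ln2$. For fixed $N$ and any estimator,

$$E_f|\hat M-M(f)|+E_{g_n}|\hat M-M(g_n)|\ge|M(f)-M(g_n)|\,\big(1-N\|f-g_n\|_1\big).$$

If $L>\|f\|_\beta$, then $g_n\in\mathcal K_1$ for large $n$. Letting $n\to\infty$ completes the proof. ∎

### 4.3 *Proof of Theorem 3*

Let $f\in\mathcal K_3$ and $u=\ln f^*\in V$. Write $r_N=r_N(s)$. Form four disjoint subsamples of size $n=\lfloor N/4\rfloor$, numbered $0,\dots,3$, and let $\langle v\rangle_i$ be the mean of $v$ over subsample $i$.

*The pilot.* Take a finite $N^{-1}$-net, in the supremum norm, of the set $\{v\in V:\|v\|_\beta\le L,\ \int e^v=1\}$. Compute the $\tilde f_A$ of Lemma 2 from subsample 0. Let $\hat u$ minimize $\max_{\emptyset\ne A\in\Delta}\|(e^v)_A-\tilde f_A\|_\infty$ over the net, and put

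$$g=e^{\hat u},\qquad w=u-\hat u,\qquad\delta=\|w\|_\infty.$$

Lemma 2 and (8) give

$$E\delta^4\le C\delta_N(s)^4\le Cr_N,\qquad\delta\le\|w\|_\beta\le2L,\qquad\|g\|_\beta\le C.\tag{11}$$

We now argue conditionally on subsample 0.

*The expansion.* Put $\theta=T_g^{-1}P(f-g)$. Since $Pf=P(ge^w)$, we have

$$\theta=w+\eta,\qquad\eta=T_g^{-1}P\big(g(e^w-1-w)\big),\qquad\|\eta\|_\infty\le C\delta^2,\tag{12}$$

where the bound comes from (7). Using $w\in V$ and $\int ge^w=\int g=1$, we get

$$\int wf=\int g(we^w-e^w+1)=\frac12\int gw^2+\frac13\int gw^3+O(\delta^4).$$

Moreover,

$$\int gw\eta=\int wT_g\eta=\int gw(e^w-1-w)=\frac12\int gw^3+O(\delta^4).$$

Thus $\int g\theta^2=\int gw^2+\int gw^3+O(\delta^4)$, while $\int g\theta^3=\int gw^3+O(\delta^4)$. It follows that

$$-M(f)-\int\hat uf=\int wf=\frac12\int g\theta^2-\frac16\int g\theta^3+O(\delta^4).\tag{13}$$

*The estimator.* Let $(\psi_j)$ be an orthonormal basis of $P\mathcal S_\ell$. This space is the orthogonal sum of the $D_B\mathcal S_\ell$, $B\in\Delta$, each consisting of piecewise polynomials in at most $s$ variables. Hence $\sum_j\psi_j^2\le C\ell^s$.

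Put $\chi_j=T_g^{-1}\psi_j$. By self-adjointness, $\int\theta\psi_j=\int(f-g)\chi_j$. So

$$\hat\theta_{i,\ell}=\sum_j\Big(\langle\chi_j\rangle_i-\int g\chi_j\Big)\psi_j,\qquad i=1,2,3,$$

are independent unbiased estimators of $\Pi_\ell\theta$. Choose

$$\ell=\lceil N^{2/(4\beta+s)}\rceil,\qquad\ell'=\lceil(N\ell^s)^{1/(2s)}\rceil,$$

and set

$$\tilde M=-\langle\hat u\rangle_1-\frac12\int g\,\hat\theta_{1,\ell}\hat\theta_{2,\ell}+\frac16\int g\,\hat\theta_{1,\ell'}\hat\theta_{2,\ell'}\hat\theta_{3,\ell'}.\tag{14}$$

Define $\hat M_N$ as the average of $\tilde M$ over the four cyclic permutations of the subsamples.

*Bias of the quadratic term.* Let $Q=1-\Pi_\ell$. By (5), (6) and (12), both $Q\theta$ and $Q(g\theta)$ are bounded by $C(\ell^{-\beta}+\delta^2)$. Therefore

$$\int g\theta^2-\int g(\Pi_\ell\theta)^2=2\int Q(g\theta)\,Q\theta-\int g(Q\theta)^2=O(r_N+\delta^4).$$

*Bias of the cubic term.* Now let $Q=1-\Pi_{\ell'}$. By (5) and (12), replacing $\theta$ by $w$ in $\int g\{\theta^3-(\Pi_{\ell'}\theta)^3\}$ costs $O(\delta^4)$. Further,

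$$\int g\{w^3-(\Pi_{\ell'}w)^3\}=3\int Q(gw^2)\,Qw-\int g(3w-Qw)(Qw)^2.$$

By (6), $\|gw^2\|_\beta\le C\delta$, so both terms are $O(\delta\ell'^{-2\beta})$. Finally,

$$\delta\ell'^{-2\beta}\le\delta N^{-\beta/s}\ell^{-\beta}\le\ell^{-2\beta}+\delta^4+N^{-4\beta/s}\le2r_N+\delta^4.$$

*Random errors.* The prescribed marginals of $f$ are bounded. Decomposing $\chi\in PL^2$ into its components $D_B\chi$ therefore gives $\int f\chi^2\le C\|\chi\|_2^2$. Put $\xi_i=\hat\theta_{i,\ell}-\Pi_\ell\theta$. The $L^2$ bound of Lemma 4 yields

$$E\Big(\int v\xi_i\Big)^2\le\frac CN\|v\|_2^2\quad(v\in L^2),\qquad E\xi_i(x)^2\le\frac{C\ell^s}N.$$

The second inequality is the first with $v=\sum_j\psi_j(x)\psi_j$. For $k\le3$ distinct indices and bounded $v$, conditioning on all but one factor gives

$$E\Big(\int v\,\xi_{i_1}\cdots\xi_{i_k}\Big)^2\le\frac{C\|v\|_\infty^2}N\Big(\frac{\ell^s}N\Big)^{k-1}.$$

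The same bounds hold for $\ell'$. Expand the products in (14), noting that $\Pi_\ell\theta$ and $\Pi_{\ell'}\theta$ are $O(\delta)$. The standard deviations of the two integrals sum to at most

$$C\Big(\frac\delta{\sqrt N}+\frac{\ell^{s/2}}N+\frac{\delta\ell'^{s/2}}N+\frac{\ell'^s}{N^{3/2}}\Big).$$

The second and fourth terms are $O(r_N)$. The third is $O(\delta r_N^{1/2}N^{-1/4})$, and hence $O(r_N+\delta/\sqrt N)$.

For the linear term, write $-\langle\hat u\rangle_1=-\langle u\rangle_1+\langle w\rangle_1$, and note that $E|\langle w\rangle_1-\int wf|\le\delta/\sqrt n$. Together with (13), these estimates give the conditional bound

$$E|\tilde M+\langle u\rangle_1|\le C\big(r_N+\delta^4+\delta/\sqrt N\big).$$

Integrate over subsample 0 using (11), and average over the permutations. The at most three unused observations contribute $O(1/N)$. This proves (4). Since $u$ is bounded and $Eu(X_1)=-M(f)$, the upper bound in (3) and the normal limit follow.

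*Lower bound.* Apply Lemma 3 with $A\in\Delta$ and $|A|=s$. Then $f_\sigma=f_\sigma^*$, so $M(f_\sigma)\le-c\varepsilon^2r_N$, whereas $M(1)=0$. By (iii), every estimator has risk at least $cr_N$ at one of these densities.

Next take $f_t=1+t\psi(x_1)$, with $\psi$ as in Lemma 3. For small $t>0$ we have $M(f_t)=H(f_t)$, with derivative $-\int\psi\ln(1+t\psi)\le-ct$. Le Cam's two-point bound at $t=\varepsilon$ and $t=\varepsilon(1+N^{-1/2})$, with $\varepsilon$ small and fixed, gives risk at least $cN^{-1/2}$. All the densities used belong to $\mathcal K_2\cap\mathcal K_3$. ∎

### 4.4 *Proof of Theorem 4*

*An a priori bound.* Put $\kappa=e^L$. Suppose that $f$ is a continuous density with $\kappa^{-1}\le f\le\kappa$, and that $u\in V$ satisfies $e^u\in\mathcal F(f)$. We show that $\|u\|_\infty\le C$. The identity $u=Pu$ reads

$$u=\sum_{i<j}u_{ij}-(m-2)\sum_iu_i+\binom{m-1}2u_\emptyset.\tag{15}$$

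By Jensen's inequality, $u_{ij}\le\ln f_{ij}\le\ln\kappa$. Also $\int fu=\int ue^u\ge-1$ and $\int fu^+\le\kappa\int e^u=\kappa$. Hence $\|u\|_1\le C$.

Let $a=\sum_{2\le i<j}u_{ij}$ and $b=u-a$. The function $a$ does not depend on $x_1$, and satisfies $a\le C$ and $\|a\|_1\le C$. The function $b$ is a sum of functions of the pairs $(x_1,x_j)$.

Fix $x_1$ and integrate over the other variables. Then $\int fb=\int e^ub$ and $\int e^u\le\kappa$, so

$$\int fu=\int fa+\int ue^u-\int e^ua\ge-C,\qquad\int fu^+\le\kappa^2.$$

Thus $\int|u|\le C$ for each $x_1$, and $|u_1|\le C$. By symmetry, all the $u_i$ are bounded.

Now (15) gives $u\le u_{ij}+C$ for each pair. Therefore $\kappa^{-1}\le f_{ij}\le e^{u_{ij}+C}$. So the $u_{ij}$ are also bounded below, and (15) bounds $u$.

*Existence.* Let $f\in\mathcal K_2$. Consider the set of $t\in[0,1]$ for which $P(e^u)=P(1-t+tf)$ has a solution $u\in V$. It contains zero. It is open by the inverse function theorem, since the derivative $T_{e^u}$ is invertible. It is closed because, by the a priori bound and (8), the solutions along a convergent sequence of parameters form a Cauchy sequence. It therefore contains 1. Thus $f^*=e^u$ with $u\in V$ and $\|u\|_\infty\le C$.

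*Smoothness.* Write $u=a+b$ as above. Let $V'$ be the space of continuous additive functions of $x_2,\dots,x_m$, and let $P'$ be the corresponding projection. Define $\Psi(v)=P'(e^{a+v})$ on $V'$. The constraints on the pairs $\{1,j\}$ say that

$$\Psi(b(t,\cdot))=P'f(t,\cdot),\qquad0\le t\le1.$$

Apply Lemma 4 to the family of singletons in $m-1$ variables. It shows that $\Psi$ is a smooth diffeomorphism onto an open set, and that $\Psi^{-1}$ is Lipschitz on the image of each ball. Each derivative of $\Psi^{-1}$ at $\Psi(v)$ is a polynomial expression in $(D\Psi(v))^{-1}$ and the derivatives of $\Psi$ at $v$. It is therefore bounded and Lipschitz in $v$ on balls, with constants controlled by the radius and $\|a\|_\infty$.

The $V'$-valued curve $t\mapsto P'f(t,\cdot)$ has Hölder norm of order $\beta$ at most $C$. By the chain rule, so has $t\mapsto b(t,\cdot)$. Since $a$ does not depend on $x_1$, this bounds the Hölder norm of $u$ in the first coordinate. By symmetry, $\|u\|_\beta\le C$.

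Thus $\mathcal K_2$ lies in a class $\mathcal K_3$ of larger radius, and Theorem 3 with $s=2$ bounds $R_N(\mathcal K_2)$ from above. The lower bound was proved in section 4.3. ∎

### 4.5 *Proof of Theorem 5*

Write $r_N=r_N(m)$. For the lower bound, apply Lemma 3 with $A=\{1,\dots,m\}$, which is not in $\Delta$. By (i), $M(f_\sigma)=0$, so $I(f_\sigma)\ge c\varepsilon^2r_N$. By (iii), the two maximal error probabilities of any test sum to at least $1-\varepsilon^2$. This exceeds $2\gamma$ for small $\varepsilon$.

For the upper bound, put $u=\ln f$ and $v=P^\perp u$. By Lemma 1, $v=0$ under $H_0$, and $I(f)\le C\|v\|_2^2$ throughout $\mathcal K_2$.

Use the subsamples of section 4.3. Let $\tilde f$ be the estimator of $f$ given by Lemma 2, computed from subsample 0. Choose $\hat u$ to minimize $\|e^{\hat u}-\tilde f\|_\infty$ over a finite $N^{-1}$-net of the ball $\|\cdot\|_\beta\le L$. Put

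$$g=e^{P\hat u},\qquad w=P(u-\hat u),\qquad\delta=\|w\|_\infty,\qquad\varphi=f/g=e^{w+v}.$$

Then $E\delta^4\le Cr_N$ and $\|\varphi\|_\beta\le C$.

Under $H_0$, we have $\|P^\perp\varphi\|_2=\|P^\perp(e^w-1-w)\|_2\le C\delta^2$. In general, since $v$ is orthogonal to $1+w$,

$$\int v\varphi=\int v(e^{w+v}-e^w)+\int v(e^w-1-w)\ge c\|v\|_2^2-C\delta^2\|v\|_2.$$

Hence $\|P^\perp\varphi\|_2\ge c\|v\|_2-C\delta^2$.

Let $\ell=\lceil N^{2/(4\beta+m)}\rceil$ and $\mu=P^\perp\Pi_\ell\varphi$. By (5), $\|\mu-P^\perp\varphi\|_2^2\le Cr_N$. Markov's inequality for $\delta^4$ now shows that, with probability at least $1-\gamma/2$,

$$\|\mu\|_2^2\le C_\gamma r_N\ \text{ under }H_0,\qquad\|\mu\|_2^2\ge cI(f)-C_\gamma r_N\ \text{ in general}.\tag{16}$$

Take an orthonormal basis $(\psi_j)$ of $P^\perp\mathcal S_\ell$, and define

$$Z_N=\sum_j\langle\psi_j/g\rangle_1\,\langle\psi_j/g\rangle_2.$$

Given subsample 0, the two coefficient vectors are independent. Their common mean is the coefficient vector of $\mu$, and their covariance matrices have operator norm at most $C/N$. So $Z_N$ has conditional mean $\|\mu\|_2^2$ and conditional variance at most

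$$C\Big(\frac{\|\mu\|_2^2}N+\frac{\ell^m}{N^2}\Big)\le C\big(r_N\|\mu\|_2^2+r_N^2\big).$$

Reject $H_0$ when $Z_N>C_1r_N$. By (16) and Chebyshev's inequality, the level is at most $\gamma$ if $C_1$ is large enough. For the same reason, the power is at least $1-\gamma$ once $I(f)/r_N$ exceeds a further large constant. ∎

## References

[1] Csiszár, I., 1975, I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, **3**, 146–158.

[2] Bartlett, M.S., 1935, Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, **2**, 248–252.

[3] Good, I.J., 1963, Maximum entropy for hypothesis formulation, especially for multidimensional contingency tables. *Annals of Mathematical Statistics*, **34**, 911–934.

[4] Amari, S., 2001, Information geometry on hierarchy of probability distributions. *IEEE Transactions on Information Theory*, **47**, 1701–1711.

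[5] Schneidman, E., Still, S., Berry, M.J. and Bialek, W., 2003, Network information and connected correlations. *Physical Review Letters*, **91**, 238701.

[6] Kozachenko, L.F. and Leonenko, N.N., 1987, Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, **23**, 95–101.

[7] Goria, M.N., Leonenko, N.N., Mergel, V.V. and Novi Inverardi, P.L., 2005, A new class of random vector entropy estimators and its applications in testing statistical hypotheses. *Journal of Nonparametric Statistics*, **17**, 277–297.

[8] Berrett, T.B., Samworth, R.J. and Yuan, M., 2019, Efficient multivariate entropy estimation via k-nearest neighbour distances. *Annals of Statistics*, **47**, 288–318.

[9] Devroye, L. and Györfi, L., 2022, On the consistency of the Kozachenko–Leonenko entropy estimate. *IEEE Transactions on Information Theory*, **68**, 1178–1185.

[10] Birgé, L. and Massart, P., 1995, Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

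[11] Laurent, B., 1996, Efficient estimation of integral functionals of a density. *Annals of Statistics*, **24**, 659–681.

[12] Kerkyacharian, G. and Picard, D., 1996, Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, **24**, 485–507.

[13] Han, Y., Jiao, J., Weissman, T. and Wu, Y., 2020, Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, **48**, 3228–3250.

[14] Nemenman, I., 2004, Information theory, multivariate dependence, and genetic network inference. arXiv:q-bio/0406015.

[15] Martin, E.A. *et al.*, 2016, Nonparametric maximum entropy estimation on information diagrams. arXiv:1601.00336.

[16] Stone, C.J., 1994, The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, **22**, 118–171.

[17] Vasicek, O., 1976, A test for normality based on sample entropy. *Journal of the Royal Statistical Society, Series B*, **38**, 54–59.

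[18] Kullback, S., 1968, Probability densities with given marginals. *Annals of Mathematical Statistics*, **39**, 1236–1243.

[19] Vorob'ev, N.N., 1962, Consistent families of measures and their extensions. *Theory of Probability and its Applications*, **7**, 147–163.

[20] De Loera, J.A. and Onn, S., 2006, All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, **17**, 806–821.

[21] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A., 2008, Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

[22] Carlier, G. and Laborde, M., 2020, A differential approach to the multi-marginal Schrödinger system. *SIAM Journal on Mathematical Analysis*, **52**, 709–717.

[23] Shah, R.D. and Peters, J., 2020, The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, **48**, 1514–1538.

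[24] Ingster, Yu.I., 1987, Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications*, **31**, 333–337.

[25] Berrett, T.B., Kontoyiannis, I. and Samworth, R.J., 2021, Optimal rates for independence testing via U-statistic permutation tests. *Annals of Statistics*, **49**, 2457–2490.

[26] Neykov, M., Balakrishnan, S. and Wasserman, L., 2021, Minimax optimal conditional independence testing. *Annals of Statistics*, **49**, 2151–2177.

[27] Hörmander, L., 1976, The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis*, **62**, 1–52.

[28] Beeri, C., Fagin, R., Maier, D. and Yannakakis, M., 1983, On the desirability of acyclic database schemes. *Journal of the ACM*, **30**, 479–513.

[29] Atserias, A. and Kolaitis, P.G., 2021, Structure and complexity of bag consistency. In: *Proceedings of the 40th ACM Symposium on Principles of Database Systems*.
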